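\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\bth{\boldsymbol{\theta}}
\def\bk{\mathbf k}
\def\ind{\mathbf 1}
\newcommand{\post}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{When Is a Dirichlet Process Prior Minimax for Sparse Sequence Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the maximal risk of the Dirichlet process posterior mean for $n$ normal means, of which at most $s$ are nonzero and none exceeds $B$ in size. If the base density has a regular tail $e^{-h}$, this risk is of order $s\log(n/s)+\min\{s\,h(B),\,s^{1/3}(B\,h(B))^{2/3}\}$. When the second term is negligible, it equals the minimax risk $(2+o(1))s\log(n/s)$, constant included. This holds for every $s\to\infty$ with $s=o(n)$, and the base measure needs no atom at zero. In particular, a Gaussian base is sharply minimax if and only if $B=o(s^{1/3}\sqrt{\log(n/s)})$. Heavy tails cannot remove the restriction on $B$, since every proper Dirichlet process has infinite maximal risk over vectors with two nonzero entries. A flat base measure does remove it. Finally, at the zero vector the full posterior has expected squared error near $\sqrt n$, while any fractional posterior avoids this. The main tool is an exact identity that eliminates the null coordinates from the risk.
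\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{eq:model}
X_i=\theta_i+Z_i,\quad i=1,\dots,n,
\end{equation}
with independent standard normal errors $Z_i$, and wish to estimate $\bth=(\theta_1,\dots,\theta_n)$ under squared error loss. The standard description of sparsity is the \emph{nearly black} class. We also keep track of the signal size, and write
\[
\Theta_0(s,B)=\{\bth\in\RR^n:\ \|\bth\|_0\le s,\ \|\bth\|_\infty\le B\},\qquad \Theta_0(s)=\Theta_0(s,\infty).
\]
As $s\to\infty$ and $s/n\to0$, the minimax risk over $\Theta_0(s)$ is $(2+o(1))\varepsilon_n$, where $\varepsilon_n=s\log(n/s)$ \citep{DJHS}. The value is the same on $\Theta_0(s,B)$ if $B\ge\sqrt{2\log(n/s)}$.

Most Bayesian treatments use a two-group prior, made of a spike at zero and a slab of fixed shape. The slab has to be heavy tailed. A Laplace slab gives the rate $\varepsilon_n$ for signals of any size, whereas a centered Gaussian slab loses that rate once $B$ is much larger than $\sqrt{\log(n/s)}$ \citep{JS,CV}.

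\citet{OL} proposed to learn the slab by clustering the means. Their procedure is based on the Dirichlet process prior
\begin{equation}\label{eq:dp}
\theta_i\mid G\ \overset{\rm iid}{\sim}\ G,\qquad G\sim\textsf{DP}(\nu),
\end{equation}
where the base measure $\nu$ is an atom at zero plus a Gaussian density. It does very well in their simulations. Their theorems, however, concern a fractional posterior under a different prior, whose centers are assumed to lie close to the true signals. This leaves open whether \eqref{eq:dp}, which has to find the centers, is minimax, and whether clustering really overcomes the defect of Gaussian tails.

In this paper we answer both questions for the exact posterior. If the base density has tail $e^{-h}$, the price of finding the centers is
\begin{equation}\label{eq:psi}
\Psi(s,B)=\min\Big\{s\,h(B),\ s^{1/3}\big(B\,h(B)\big)^{2/3}\Big\}.
\end{equation}
To see where this comes from, spread the signals over $[B/2,B]$. Describing them by $K\le s$ clusters costs $Kh(B)$ in log prior probability and, if $K<s$, about $s(B/K)^2$ in squared error. The best compromise is \eqref{eq:psi}. We prove that the maximal risk of the posterior mean has order $\varepsilon_n+\Psi$, and that it is $(2+o(1))\varepsilon_n$ when $\Psi=o(\varepsilon_n)$. Clustering therefore enlarges the range of a Gaussian tail by exactly the factor $s^{1/3}$. It also creates a problem that two-group priors do not have. However heavy the tail, a proper base measure merges distinct signals that lie far from the origin.

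Section 2 states the results. Section 3 applies them to the choice of base measure, and Section 4 concludes. The proofs come last. We first describe the closest earlier work.

\begin{itemize}
\item The prior \eqref{eq:dp} is due to \citet{Ferguson}, and was applied to normal means by \citet{Antoniak} and \citet{Escobar}. \citet{Datta} proved asymptotic optimality of Bayes compound rules on compact parameter sets. \citet{IK} bound the regret of the Dirichlet process posterior mean for means in a fixed bounded interval. The least favorable sparse signals grow with $n$ and fall outside these results. As far as we know, neither the rate nor the constant was known for \eqref{eq:dp} on nearly black vectors.

\item Other methods attain the constant $2$. They include false discovery rate thresholding \citep{ABDJ}, SLOPE \citep{SC}, and shrinkage priors tuned to the sparsity \citep{GC}. The nonparametric maximum likelihood rule of \citet{JZ} is sharply minimax on $\ell_p$ balls, under conditions that keep the minimax risk above a power of $\log n$. The analyses of \citet{JZ} and \citet{IK} pass through a Hellinger rate for the marginal density, which leaves a polylogarithmic remainder. We avoid that step, and need only $s\to\infty$.

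\item \citet{LB} and \citet{DT} combine the lemma of \citet{Stein} with prior mass bounds to control posterior means, but they require the likelihood to be raised to a power of at most $1/2$. \citet{WH} and \citet{MW} allow any power below one. We treat the power one by adding a second integration by parts, in the cluster locations. The resulting identity is a frequentist counterpart of the orthogonality relation for a correctly specified prior, known in physics as a Nishimori identity.

\item \citet{CM} found a spike-and-slab posterior with suboptimal spread although its mean is nearly optimal. We find a similar contrast, with a different cause. Redundant mixture components of weight about $n^{-1/2}$, which are responsible here, appear in \citet{RM} and \citet{Ascolani}.
\end{itemize}

\section{Main Results}
We write $\bth^\ast$ for the true mean, $\EE$ for expectation under it, $\varphi$ for the standard normal density, and $p_{\bth}$ for the density of $X=(X_1,\dots,X_n)$. The base measure does not depend on $n$. Constants $c,C>0$ may change from line to line and depend only on $\nu$ and on their subscripts. We take $n\ge2$.

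A \emph{configuration} is a partition $\mathcal P$ of $\{1,\dots,n\}$ with a location $u_b$ for every block $b\in\mathcal P$. It determines $\bth$ through $\theta_i=u_b$ for $i\in b$. Put the measure
\begin{equation}\label{eq:prior}
\Pi(\mathcal P,du)=\frac1{n!}\prod_{b\in\mathcal P}(|b|-1)!\,\nu(du_b)
\end{equation}
on configurations. If $\alpha=\nu(\RR)<\infty$, then $\Pi$ has total mass $c_n=\alpha(\alpha+1)\cdots(\alpha+n-1)/n!$, and $\Pi/c_n$ is the law of $\bth$ under \eqref{eq:dp} \citep{BM,Lo}. Formula \eqref{eq:prior} also makes sense for an infinite $\nu$ with bounded density. In both cases $m(x)=\int p_{\bth}(x)\,d\Pi$ is finite and the posterior is proper. We denote posterior expectation by $\post{\cdot}$, and study
\[
\hat\bth=\post{\bth},\qquad R(\bth^\ast)=\EE\|\hat\bth-\bth^\ast\|^2,\qquad R_n(s,B)=\sup_{\bth^\ast\in\Theta_0(s,B)}R(\bth^\ast).
\]

\begin{condition}\label{c1}
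$\nu(du)=a\,\delta_0(du)+g(u)\,du$, where $a\ge0$ and $g$ is positive, even, Lipschitz, and nonincreasing on $[0,\infty)$.
\end{condition}

Neither $a>0$ nor integrability of $g$ is required. Set $h(u)=1+\log^+\{1/g(u)\}$, and define $\Psi$ by \eqref{eq:psi}. Our starting point is the following identity.

\begin{lemma}\label{l:id}
Assume Condition \ref{c1}, and let $\psi$ be odd, nondecreasing, bounded and Lipschitz. For every $\bth^\ast\in\RR^n$,
\[
\EE\sum_{i=1}^n\post{\psi(\theta_i)}(\hat\theta_i-\theta_i^\ast)
=\EE\post{\sum_{b:\,u_b\ne0}\Big(\psi'+\psi\,\frac{g'}g\Big)(u_b)}.
\]
\end{lemma}

Think of $\psi(u)=u$. Since $ug'(u)\le0$, the lemma then says that $\EE\,\hat\bth\cdot(\hat\bth-\bth^\ast)$ is at most the expected number of clusters. Up to this number, the risk is therefore at most $\EE\,\bth^\ast\cdot(\bth^\ast-\hat\bth)$, which involves only the nonzero coordinates. The Cauchy--Schwarz inequality then bounds the risk by about $\|\bth^\ast\|^2$. This is the right bound for weak signals.

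For strong signals we use exchangeability. Let $\bar p_{\bth^\ast}$ be the average of $p_{\bth}$ over all permutations $\bth$ of $\bth^\ast$, and define the redundancy
\[
\Delta(\bth^\ast)=\EE\log\frac{\bar p_{\bth^\ast}(X)}{m(X)}=\int\bar p_{\bth^\ast}\log\frac{\bar p_{\bth^\ast}}m .
\]
The usual prior mass exponent includes the cost $\varepsilon_n$ of locating the signals. The redundancy does not. It is controlled by
\[
D(\bth^\ast)=\min_{\bk\in\mathbb Z^n}\Big\{\|\bth^\ast-\bk\|^2+\|\bk\|_0+\sum_{v\in V(\bk)}h(v)\Big\},
\]
where $V(\bk)$ is the set of distinct nonzero entries of $\bk$. This is a penalized $K$-means criterion like that of \citet{KJ}, with a penalty that depends on the location of the center.

\begin{lemma}\label{l:red}
Under Condition \ref{c1}, $\Delta(\bth^\ast)\le2D(\bth^\ast)+C\log n$.
\end{lemma}

The two lemmas lead to an oracle inequality that holds on all of $\RR^n$.

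\begin{theorem}\label{t:oracle}
Assume Condition \ref{c1}. For all $\bth^\ast\in\RR^n$, $\tau\ge6$ and $0<\delta\le1$,
\[
R(\bth^\ast)\le(1+\delta)\sum_{i:\,|\theta_i^\ast|\le(1+\delta)\tau}\theta_i^{\ast2}\;+\;\delta\tau^2\,\#\{i:|\theta_i^\ast|>\tau\}\;+\;C_\delta\,\mathcal E,
\]
where $\mathcal E=D(\bth^\ast)+ne^{-\tau^2/2}+\{1+\nu([-2\tau,2\tau])\}\log n$. In particular,
\begin{equation}\label{eq:ideal}
R(\bth^\ast)\le(1+\delta)\sum_{i=1}^n\min(\theta_i^{\ast2},\tau^2)+C_\delta\,\mathcal E .
\end{equation}
\end{theorem}

The estimator does not involve $\tau$, so the bound may be optimized over it. To show that the term $D$ cannot be avoided, we ask for a regular tail.

\begin{condition}\label{c2}
There is $C_0\ge1$ such that, for all $x\ge0$,
\[
h(2x)\le C_0h(x),\qquad h(x)\le C_0(1+x^2),\qquad \nu(\{u:|u|\ge x\})\le C_0e^{-h(x)/C_0}.
\]
\end{condition}

Gaussian, Laplace and Student densities all qualify, with or without an atom at zero.

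\begin{theorem}\label{t:max}
Let $\nu$ be finite and satisfy Condition \ref{c1}. Let $s\to\infty$, $s/n\to0$, and $\sqrt{2\log(n/s)}\le B<\infty$.
\begin{itemize}
\item[(a)] If $\Psi(s,B)=o(\varepsilon_n)$, then $R_n(s,B)=(2+o(1))\varepsilon_n$.
\item[(b)] Under Condition \ref{c2}, $R_n(s,B)\asymp\varepsilon_n+\Psi(s,B)$.
\item[(c)] Under Condition \ref{c2}, if $h(B)/\log(n/s)\to\infty$ and $\liminf\Psi(s,B)/\varepsilon_n>0$, then $\liminf R_n(s,B)/\varepsilon_n>2$.
\end{itemize}
\end{theorem}

For a Gaussian $g$ we have $\Psi\asymp s^{1/3}B^2$. Along any subsequence on which $\Psi/\varepsilon_n$ is bounded away from zero, the first hypothesis of (c) is automatic. So for the base measure of \citet{OL},
\[
R_n(s,B)=(2+o(1))\,s\log(n/s)\quad\Longleftrightarrow\quad B=o\Big(s^{1/3}\sqrt{\log(n/s)}\Big).
\]

The next theorem treats unbounded signals. Its first part needs no regularity of a finite $\nu$.

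\begin{theorem}\label{t:unb}
\leavevmode
\begin{itemize}
\item[(a)] Let $\nu$ be any finite nonzero measure, or let it satisfy Condition \ref{c1} with $\inf g=0$. Then $R_n(2,\infty)=\infty$ for every $n\ge2$.
\item[(b)] Let $\nu$ satisfy Condition \ref{c1} with $\inf g>0$. If $s/\sqrt{\log n}\to\infty$ and $s/n\to0$, then $R_n(s,\infty)=(2+o(1))\varepsilon_n$.
\end{itemize}
\end{theorem}

Part (a) is a form of the paradox of \citet{Lindley}. Far from the origin a second cluster is so improbable that two signals are merged, even when they are many standard deviations apart.

Finally, we turn from the mean to the whole posterior. For $0<\kappa<1$, let $Q_\kappa$ be the fractional posterior, proportional to $p_{\bth}(X)^\kappa\,d\Pi$.

\begin{theorem}\label{t:post}
Let $\nu$ be finite and satisfy Condition \ref{c1}.
\begin{itemize}
\item[(a)] At $\bth^\ast=0$, for all large $n$,
\[
c\sqrt{n/\log n}\le\EE\post{\#\{i:\theta_i\ge1\}}\le\EE\post{\|\bth\|^2}\le C\sqrt{n\log n}.
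\]
\item[(b)] For $s\ge1$ and $\bth^\ast\in\Theta_0(s,B)$,
$\ \EE\int\|\bth-\bth^\ast\|^2\,dQ_\kappa\le C_\kappa\{s\log n+\Psi(s,B)\}$.
\end{itemize}
\end{theorem}

Suppose that $s\to\infty$, $s=o(\sqrt n/\log^{3/2}n)$ and $\Psi=o(\varepsilon_n)$. Then the posterior mean is sharply minimax. The expected loss of a posterior draw misses even the rate, and an atom at zero does not help. The fractional posterior attains the rate for every $\kappa<1$. The choice $\kappa=0.99$ in \citet{OL} is thus more than a convenience of proof.

\section{Implementation}
To use \eqref{eq:dp} one has to choose $g$. Table \ref{tab} evaluates Theorems \ref{t:max} and \ref{t:unb} for four choices. In the first three rows, replacing $O$ by $o$ is sufficient for the constant $2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
$g$ & order of $\Psi(s,B)$ & rate $\varepsilon_n$ is attained if and only if\\
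\hline
Gaussian & $s^{1/3}B^2$ & $B=O(s^{1/3}L^{1/2})$\\
Laplace & $\min\{sB,\ s^{1/3}B^{4/3}\}$ & $B=O(L+s^{1/2}L^{3/4})$\\
Student & $\min\{s\log B,\ s^{1/3}(B\log B)^{2/3}\}$ & $\min\{L^{-1}\log B,\ s^{-1}L^{-3/2}B\log B\}=O(1)$\\
Flat & at most $s$ & always, and with constant $2$\\
\hline
\end{tabular}
\caption{Admissible signal sizes, with $L=\log(n/s)$. The last row assumes $s/\sqrt{\log n}\to\infty$.}
\label{tab}
\end{table}

A Student base is also sharply minimax on sparse $\ell_p$ balls. Fix $0<p<2$, consider $\sum|\theta_i^\ast|^p\le n\eta^p$, and put $\tau^2=2\log\eta^{-p}$. If $\eta\to0$ and $n\eta^p/\tau^p\to\infty$, the minimax risk is $(1+o(1))n\eta^p\tau^{2-p}$ \citep{DJ}. On the ball, $\sum\min(\theta_i^{\ast2},\tau^2)\le n\eta^p\tau^{2-p}$, and rounding toward zero gives $D\le C_pn\eta^p$. Also $\log n=o(n\eta^p\tau^{2-p})$. Hence \eqref{eq:ideal} attains the minimax value.

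The flat base $\nu(du)=\lambda\,du$, with any fixed $\lambda>0$, is the simplest choice that covers all signal sizes. The Gibbs sampler of \citet{Escobar} needs no change. It redraws $\theta_i$ from $\textsf N(X_i,1)$ with probability proportional to $\lambda$, and copies $\theta_j$, $j\ne i$, with probability proportional to $\varphi(X_i-\theta_j)$. The resulting posterior mean is translation equivariant. Theorem \ref{t:unb}(b) therefore continues to hold when the $n-s$ null coordinates share an unknown common value.

\section{Conclusions and Discussions}
A Dirichlet process adapts to unknown sparsity with the exact minimax constant, without being told that zero is special. Its weakness lies in the large signals, where the prior cost of a new cluster forces it to quantize. Theorem \ref{t:max} gives the size of this effect, and Theorem \ref{t:unb} shows that within Condition \ref{c1} only a base density bounded away from zero keeps the risk bounded.

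Our results concern the exact posterior, and do not cover the truncated variational approximation of \citet{OL}. We have not identified the leading constant when $\Psi$ is comparable to or larger than $\varepsilon_n$. Theorem \ref{t:post}(a) is a statement in expectation, and leaves a gap of one logarithm. Lemma \ref{l:id} does not use the form of the partition weights, so it may be useful for other clustering priors.

\section*{Proofs}
Every $\nu$ considered is nonzero and has bounded mass on unit intervals. For fixed $n$, it follows that $m(x)e^{\|x\|^2}$ is bounded below and that $\int e^{\|\bth-x\|^2/4}p_{\bth}(x)\,d\Pi$ is bounded above. So $|\log m|$ and all posterior moments grow at most polynomially in $x$. This justifies the differentiations and integrations by parts below. Since $\nabla\log m(x)=\hat\bth(x)-x$, the function $J(\bth)=\EE_{\bth}\log\{p_{\bth}(X)/m(X)\}$ satisfies
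\begin{equation}\label{eq:grad}
\nabla J(\bth)=\bth-\EE_{\bth}\hat\bth .
\end{equation}

Put $S=\sum_i\min(\theta_i^{\ast2},1)$, and note that $S\le D(\bth^\ast)$. Let $Z$ be standard normal. For $F\ge0$ and $|\theta|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
\EE F(\theta+Z)\le\EE F(Z)+\{(e^{\theta^2}-1)\EE F(Z)^2\}^{1/2}\le\EE F(Z)+\EE F(Z)^2+\theta^2 .
\end{equation}

\subsection*{Proof for Lemma \ref{l:id}}
Given the data and the partition, $u_b$ has law proportional to $L_b(u)\nu(du)$, where $L_b(u)=\prod_{i\in b}\varphi(X_i-u)$. Because $\psi(0)=0$,
\[
\int\psi(u)\sum_{i\in b}(u-X_i)\,L_b(u)\,\nu(du)=-\int\psi\,g\,L_b'\,du=\int\Big(\psi'+\psi\frac{g'}g\Big)L_b\,g\,du .
\]
Sum over blocks and average over partitions. This shows that the right side of the lemma equals $\EE\sum_i\post{\psi(\theta_i)(\theta_i-X_i)}$. The term $\psi g'/g$ has constant sign, so it causes no problem of integrability.

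Next, $\partial\post{\psi(\theta_i)}/\partial X_i=\post{\psi(\theta_i)\theta_i}-\post{\psi(\theta_i)}\hat\theta_i$. By Stein's lemma, the expectation of this derivative is $\EE Z_i\post{\psi(\theta_i)}$. Substituting $X_i=\theta_i^\ast+Z_i$ gives
\[
\EE\post{\psi(\theta_i)(\theta_i-X_i)}=\EE\post{\psi(\theta_i)}(\hat\theta_i-\theta_i^\ast).\qquad\qed
\]

\subsection*{Proof for Lemma \ref{l:red}}
Fix $\bk\in\mathbb Z^n$, and let $n_v$ be the number of its entries equal to $v$. For $v\ne0$, let $U_v$ be the interval with endpoints $v$ and $v-\mathrm{sign}(v)/2$. Let $U_0=[-1/(4\sqrt n),1/(4\sqrt n)]$. These intervals are disjoint, with $\nu(U_v)\ge g(v)/2$ for $v\ne0$ and $\nu(U_0)\ge c/\sqrt n$.

Let $A$ be the set of configurations consisting, for each $v$ with $n_v\ge1$, of one block of size $n_v$ located in $U_v$. There are $n!/\prod n_v!$ ways to allocate the indices. Hence $\Pi(A)=\prod_{v:\,n_v\ge1}\nu(U_v)/n_v$. As $\log(2n_v)\le n_v$,
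\begin{equation}\label{eq:mass}
-\log\Pi(A)\le\|\bk\|_0+\sum_{v\in V(\bk)}h(v)+C\log n .
\end{equation}
Obtain a random vector $\tilde\bth$ from $\bk$ by replacing each value $v$ with one draw from $\nu(\cdot\mid U_v)$. Then
\begin{equation}\label{eq:dist}
\tfrac12\|\bth^\ast-\tilde\bth\|^2\le\|\bth^\ast-\bk\|^2+\|\bk\|_0/4+1 .
\end{equation}
Under $\Pi(\cdot\mid A)$, the vector $\bth$ is a uniform permutation of $\tilde\bth$. So $m$ is at least $\Pi(A)$ times the average of $\bar p_{\tilde\bth}$. By joint convexity of the Kullback--Leibler divergence, $\Delta(\bth^\ast)$ is at most $-\log\Pi(A)$ plus the average of $\|\bth^\ast-\tilde\bth\|^2/2$. Add \eqref{eq:mass} and \eqref{eq:dist}, and minimize over $\bk$. \qed

\subsection*{A change of measure}
The next lemma is used for both the upper and the lower bounds. Let $d(x)$ be the distance from $x$ to the set $[-\tau,\tau]\cup\{\theta_1^\ast,\dots,\theta_n^\ast\}$, and put
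\[
W=\{(u,x):|x|\ge(1+\delta)\tau\ \text{ or }\ |u|\ge2\tau\},\qquad
Y=\sum_{i=1}^n\post{(X_i-\theta_i)^2\,\ind_W(\theta_i,X_i)}.
\]

\begin{lemma}\label{l:tilt}
Assume Condition \ref{c1}. For $\tau\ge6$, $0<\delta\le1$ and any bounded function $\lambda\ge0$,
\begin{align*}
\frac\delta4\,\EE Y+\EE\post{\sum_b\lambda(u_b)}\le{}&\Delta(\bth^\ast)+C(1+S+ne^{-\tau^2/2})\\
&+\log(n+1)\int_{|u|<2\tau}e^{\lambda}\,d\nu+\int_{|u|\ge2\tau}e^{\lambda-d}\,d\nu .
\end{align*}
\end{lemma}

\begin{proof}
Define
\[
t(u,x)=\frac\delta4(x-u)^2\ind_W(u,x)-4\cdot\ind\{|x|\ge\tau\}-d(x),\qquad \rho(u)=\EE\,e^{t(u,u+Z)}.
\]
Let $T=\sum_it(\theta_i,x_i)+\sum_b\lambda(u_b)$ and $m_T(x)=\int e^Tp_{\bth}(x)\,d\Pi$. Both $m$ and $m_T$ are symmetric functions of $x$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
\EE\post T\le\EE\log\frac{m_T(X)}{m(X)}=\Delta(\bth^\ast)+\int\bar p_{\bth^\ast}\log\frac{m_T}{\bar p_{\bth^\ast}}\le\Delta(\bth^\ast)+\log\int m_T(x)\,dx .
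\end{equation}

We claim that $\rho(u)\le1$ for $|u|<2\tau$. We may drop the term $-d(x)$, and then take $u\ge0$ by symmetry. It suffices to prove that
\begin{equation}\label{eq:tail}
\EE\big[e^{\delta Z^2/4};\ |u+Z|\ge(1+\delta)\tau\big]\le2\sqrt2\,P(|u+Z|\ge\tau),
\end{equation}
because $e^{-4}(1+2\sqrt2)<1$. If $u\ge\tau$, the left side is at most $\sqrt2$ and the probability is at least $1/2$. If $u<\tau$, the event on the left forces $|Z|\ge(1+\delta)(\tau-u)$. Since $(1+\delta)^2(1-\delta/2)\ge1$, rescaling $Z$ bounds the left side by $\sqrt2\,P(|Z|\ge\tau-u)$. This proves \eqref{eq:tail}.

For $|u|\ge2\tau$, we use $d(u+Z)\ge d(u)-|Z|$, and the fact that $|u+Z|<\tau$ forces $|Z|>6$. They give
\[
\rho(u)\le e^{-d(u)}\,\EE\big[e^{Z^2/4+|Z|}\big(\ind\{|Z|>6\}+e^{-4}\big)\big]\le\tfrac12e^{-d(u)}.
\]

By \eqref{eq:prior} and the exponential formula for set partitions, $\int m_T\,dx$ is the coefficient of $y^n$ in
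\[
\exp\Big\{\sum_{j\ge1}\frac{y^j}j\int e^\lambda\rho^j\,d\nu\Big\}=\exp\Big\{-\int e^\lambda\log(1-y\rho)\,d\nu\Big\}.
\]
All coefficients are nonnegative. Evaluating at $y=n/(n+1)$, where $y^{-n}\le e$, we obtain
\[
\log\int m_T\,dx\le1+\log(n+1)\int_{|u|<2\tau}e^\lambda\,d\nu+\int_{|u|\ge2\tau}e^{\lambda-d}\,d\nu .
\]

It remains to bound $\EE\{4\cdot\ind\{|X_i|\ge\tau\}+d(X_i)\}$. If $|\theta_i^\ast|>1$, it is at most $5$, since $d(X_i)\le|Z_i|$. If $|\theta_i^\ast|\le1$, apply \eqref{eq:chi} with $F(x)=(4+|x|-\tau)\ind\{|x|\ge\tau\}$ to get the bound $Ce^{-\tau^2/2}+\theta_i^{\ast2}$. Inserting these bounds in \eqref{eq:jensen} finishes the proof.
\end{proof}

\subsection*{Proof for Theorem \ref{t:oracle}}
Let $K$ be the number of blocks with $|u_b|<2\tau$. Apply Lemma \ref{l:tilt} with $\lambda(u)=\ind\{|u|<2\tau\}$. At most $S$ of the $\theta_i^\ast$ lie outside $[-\tau,\tau]$, so the last integral there is at most $2g(0)(1+S)$. Together with Lemma \ref{l:red}, this gives
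\begin{equation}\label{eq:YK}
\EE Y+\EE\post K\le C_\delta\mathcal E .
\end{equation}

Let $\psi$ be the projection onto $[-2\tau,2\tau]$. Write $\hat\psi_i=\post{\psi(\theta_i)}$, $r_i=\hat\theta_i-\theta_i^\ast$ and $R=R(\bth^\ast)<\infty$. Since $\psi g'\le0$, Lemma \ref{l:id} yields
\begin{equation}\label{eq:split}
R\le\EE\post K+\EE\sum_ir_i(r_i-\hat\psi_i).
\end{equation}
We split the last sum according to the events $G_i=\{|X_i|\ge(1+\delta)\tau\}$.

\emph{Large observations.} Let $N=\#\{i:|\theta_i^\ast|>\tau\}$. We first check that
\begin{equation}\label{eq:large}
\sum_i\EE Z_i^2\ind_{G_i}\le C_\delta\mathcal E,\qquad \tau^2\sum_iP(G_i)\le\tau^2N+C_\delta\mathcal E .
\end{equation}
For $|\theta_i^\ast|\le1$, use \eqref{eq:chi} with $F(x)=(|x|+1)^2\ind\{|x|\ge(1+\delta)\tau\}$, for which $\EE F(Z)^2\le C_\delta e^{-\tau^2/2}$. There are at most $S$ other indices. Each has $\EE Z_i^2=1$, and those with $|\theta_i^\ast|\le\tau$ have $\tau^2P(G_i)\le\delta^{-2}$ by Chebyshev's inequality. This proves \eqref{eq:large}.

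On $G_i$ we use
\[
r_i(r_i-\hat\psi_i)\le(1+\delta^{-1})r_i^2+\delta\tau^2,\qquad r_i^2\le2\post{(X_i-\theta_i)^2}+2Z_i^2 .
\]
By \eqref{eq:YK} and \eqref{eq:large}, these terms contribute at most $\delta\tau^2N+C_\delta\mathcal E$ to \eqref{eq:split}.

\emph{Small observations.} We have $r_i-\hat\psi_i=\post{\theta_i-\psi(\theta_i)}-\theta_i^\ast$. Outside $G_i$ we have $|X_i|<2\tau$, and so $|\theta_i-\psi(\theta_i)|\le|\theta_i-X_i|\,\ind\{|\theta_i|\ge2\tau\}$. By the Cauchy--Schwarz inequality, these terms contribute at most $\beta\sqrt R$, where
\[
\beta=(\EE Y)^{1/2}+\Big\{\sum_i\theta_i^{\ast2}P(G_i^c)\Big\}^{1/2}.
\]
If $|\theta_i^\ast|>(1+2\delta)\tau$, then $G_i^c$ forces $|Z_i|\ge\delta|\theta_i^\ast|/3$, so that $\theta_i^{\ast2}P(G_i^c)\le9/\delta^2$. Therefore
\[
\beta^2\le(1+\delta)\sum_{i:\,|\theta_i^\ast|\le(1+2\delta)\tau}\theta_i^{\ast2}+C_\delta\mathcal E .
\]

Now $\beta\sqrt R\le(\beta^2+R)/2$, so \eqref{eq:split} gives $R\le\beta^2+2\delta\tau^2N+C_\delta\mathcal E$. Replacing $\delta$ by $\delta/2$ proves the first inequality. Its first two terms are at most $\{(1+\delta)^3+\delta\}\sum_i\min(\theta_i^{\ast2},\tau^2)$, which gives \eqref{eq:ideal} after renaming $\delta$. \qed

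\subsection*{Proof for Theorem \ref{t:max}}
Throughout, $\tau=\sqrt{2\log(n/s)}$, so that $s\tau^2=2\varepsilon_n$. Our assumptions imply $s+\log n=o(\varepsilon_n)$.

\medskip\noindent\emph{Step 1: upper bound.} Let $\bth^\ast\in\Theta_0(s,B)$. Rounding each entry toward zero to an integer gives $D\le2s+sh(B)$. Rounding toward zero to a multiple of an integer $w\ge1$ gives $D\le sw^2+s+2Bh(B)/w$. With $w=\lceil(Bh(B)/s)^{1/3}\rceil$, we conclude that
\begin{equation}\label{eq:D}
D(\bth^\ast)\le C\{s+\Psi(s,B)\},
\end{equation}
and that this bound is attained by a vector $\bk$ with $\|\bk\|_0\le s$. By \eqref{eq:ideal},
\begin{equation}\label{eq:upper}
R_n(s,B)\le(1+\delta)\,2\varepsilon_n+C_\delta\big[s+\Psi(s,B)+\{1+\nu([-2\tau,2\tau])\}\log n\big].
\end{equation}
This proves the upper bounds in (a) and (b).

\medskip\noindent\emph{Step 2: signals just below the threshold.} Fix $0<\eta<1$ and let $0\le s'\le s$. Let the first $s'$ entries of $\bth^\ast$ be arbitrary. Let the others, which we call the background, consist of $s-s'$ copies of $\mu=(1-\eta)\tau$ and of zeros. Then, uniformly in the first $s'$ entries,
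\begin{equation}\label{eq:near}
\sum_{i>s'}\EE(\hat\theta_i-\theta_i^\ast)^2\ge(1-o(1))(s-s')\mu^2 .
\end{equation}
This is the standard argument with independent blocks \citep[Chapter 8]{Johnstone}. Since $\hat\bth$ is permutation equivariant, the left side does not change when the background is permuted. So it is at least the Bayes risk of the prior that puts one $\mu$ at a uniform position in each of $s-s'$ blocks of length $\lfloor n/s\rfloor$. Under that prior, the posterior probability of the true position $i$ is at most $\exp\{\mu(\mu+Z_i-\max_jZ_j)\}$, where $j$ runs over the rest of the block. This tends to zero in probability, because $\max_jZ_j/\tau\to1$. Hence \eqref{eq:near} holds. Taking $s'=0$ and letting $\eta\to0$ gives $R_n(s,B)\ge(2-o(1))\varepsilon_n$, and (a) follows.

\medskip
Now assume Condition \ref{c2}. Fix $0<f\le1$, put $s'=\lfloor fs\rfloor$, and suppose that $\liminf\Psi(s',B)/\varepsilon_n>0$. Steps 3--6 prove that
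\begin{equation}\label{eq:lower}
R_n(s,B)\ge(1-f-o(1))\,2\varepsilon_n+c_\ast\Psi(s',B),
\end{equation}
with $c_\ast>0$ depending only on $\nu$. For (b), apply this with $f=1$ along the indices where $\Psi\ge\varepsilon_n$, and use Step 2 along the others. For (c), suppose that $\Psi(s,B)\ge\delta_0\varepsilon_n$. Since $h(B)/\tau^2\to\infty$, we have $\Psi(s',B)\ge(1-o(1))f^{1/3}\delta_0\varepsilon_n$. It then suffices to choose $f$ so small that $c_\ast f^{1/3}\delta_0>2f$.

\medskip\noindent\emph{Step 3: two parameter vectors.} Put
\[
H=h(B),\qquad \gamma=\min\{B/(2s'),\sqrt H\},\qquad q=(H/\gamma^2)^{1/3}\ge1,\qquad \Psi'=s'H/q=s'q^2\gamma^2 .
\]
Then $\Psi(s',B)/2\le\Psi'\le\Psi(s',B)$. Using $H\le CB^2$ and $\Psi'\ge c\,\varepsilon_n$ (the constant here may depend on the sequence), we find that each of
\[
\Psi'/(s+\log n),\qquad q\gamma,\qquad s'/q,\qquad B^2/\log n
\]
tends to infinity. For the last one, note that $\Psi'\le Cs^{1/3}B^2$ and $s^{2/3}\log(n/s)/\log n\to\infty$.

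Let $\bth^1$ have entries $B/2+j\gamma$ for $j\le s'$, which we call the far signals, followed by the background of Step 2. Let $r=\lceil A_0q\rceil$, with a constant $A_0\ge1$ to be chosen. Divide the far signals into consecutive groups of size $r$, the last of size between $r$ and $2r$. Let $\bth^0$ be obtained by replacing each far signal with the smallest member of its group. The segment from $\bth^0$ to $\bth^1$ lies in $\Theta_0(s,B)$, and
\begin{equation}\label{eq:len}
\|\bth^1-\bth^0\|^2\le s'(2r\gamma)^2\le16A_0^2\Psi' .
\end{equation}
There are at most $s'/r$ groups, so $D(\bth^0)\le2s+s'H/r+h(\tau)$. By Lemma \ref{l:red},
\begin{equation}\label{eq:d0}
\Delta(\bth^0)\le2\Psi'/A_0+C(s+\log n).
\end{equation}

\medskip\noindent\emph{Step 4: the redundancy at $\bth^1$ is large.} Let $K'$ be the number of blocks with $|u_b|\ge B/4$. Every configuration satisfies
\begin{equation}\label{eq:quant}
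\sum_{j\le s'}(\theta_j-\theta_j^1)^2+HK'\ge\Psi'/8 .
\end{equation}
This is clear if $K'\ge s'/(4q)$. Otherwise, each of these $K'$ locations is within $q\gamma/2$ of at most $2q$ far signals. All other locations are at distance at least $B/4\ge q\gamma/2$ from every far signal. So at least $s'/2$ terms of the sum are $q^2\gamma^2/4$ or more, and \eqref{eq:quant} follows.

Apply Lemma \ref{l:tilt} at $\bth^1$ with $\delta=1$ and $\lambda(u)=C_0^{-3}H\,\ind\{|u|\ge B/4\}$. Condition \ref{c2} gives $\int e^\lambda\,d\nu\le C$, and so
\[
\EE\big[Y/4+C_0^{-3}H\post{K'}\big]\le\Delta(\bth^1)+C(s+\log n).
\]
The quantity in brackets is nonnegative. With probability tending to one, $X_j\ge2\tau$ for all $j\le s'$, and in that case $Y\ge\sum_{j\le s'}\{\post{(\theta_j-\theta_j^1)^2}/2-Z_j^2\}$. By \eqref{eq:quant}, there is $c_1\in(0,1]$ depending only on $\nu$ such that
\begin{equation}\label{eq:d1}
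\Delta(\bth^1)\ge c_1\Psi'-C(s+\log n).
\end{equation}

\medskip\noindent\emph{Step 5: the remaining part of $J$.} We have $J(\bth)=I(\bth)+\Delta(\bth)$, where $I(\bth)=\EE_{\bth}\log(p_{\bth}/\bar p_{\bth})$ is the mutual information between a uniform permutation of $\bth$ and the resulting data. We claim that
\begin{equation}\label{eq:info}
I(\bth^0)\le I(\bth^1)+Cs .
\end{equation}
Permute $\bth^0$ and $\bth^1$ by the same random permutation, and let $X$ be the data from the permuted $\bth^1$. Let $\ell_i$ be the group number of coordinate $i$, with $\ell_i=0$ for the background. From $(X,\ell)$ we can generate data from the permuted $\bth^0$, by redrawing the coordinates with $\ell_i\ne0$. The data processing inequality therefore bounds $I(\bth^0)-I(\bth^1)$ by the conditional entropy of $\ell$ given $X$. This entropy is at most $\sum_i\EE\log\{1/\pi(\ell_i\mid X_i)\}$ for any subprobability kernel $\pi$.

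Let $\hat\ell(x)$ be the group of the far signal nearest to $x$. For $1\le l\le n$, take
\[
\begin{array}{lll}
\pi(0\mid x)=1-1/n, & \pi(l\mid x)=n^{-2}, & \text{if }x<B/4,\\[2pt]
\pi(0\mid x)=1/2, & \pi(l\mid x)=2^{-|l-\hat\ell(x)|}/6, & \text{if }x\ge B/4 .
\end{array}
\]
Since $B^2/\log n\to\infty$, each coordinate falls on the wrong side of $B/4$ with probability at most $1/n$. Since $r\gamma\ge1$, a far signal has $|\ell_i-\hat\ell(X_i)|\le2|Z_i|+1$. So each far signal contributes at most $C$, and each background coordinate at most $C/n$. This proves \eqref{eq:info}.

\medskip\noindent\emph{Step 6: from $J$ to bias.} Take $A_0=8/c_1$. For large $n$, \eqref{eq:d0}, \eqref{eq:d1} and \eqref{eq:info} give $J(\bth^1)-J(\bth^0)\ge c_1\Psi'/2$. The direction $\bth^1-\bth^0$ is supported on the first $s'$ coordinates. By the mean value theorem, \eqref{eq:grad} and \eqref{eq:len}, some $\bth^\ast$ on the segment has
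\[
\sum_{j\le s'}(\EE\hat\theta_j-\theta_j^\ast)^2\ge\frac{(c_1\Psi'/2)^2}{16A_0^2\Psi'}\ge c_\ast\Psi(s',B).
\]
Add \eqref{eq:near} and let $\eta\to0$ to obtain \eqref{eq:lower}. \qed

\subsection*{Proof for Theorem \ref{t:unb}}
For (b), the function $h$ is bounded, so $D\le Cs$ on $\Theta_0(s)$ and \eqref{eq:upper} holds with $\Psi=O(s)$. Also $\nu([-2\tau,2\tau])\le C\tau$, and $\tau\log n=o(s\tau^2)$ by the assumption on $s$. This gives the upper bound. The lower bound is Step 2 above.

For (a), put $a_j=\nu([j,j+1))$ for $j\in\mathbb Z$. These numbers are bounded, and $a_j\to0$ as $j\to+\infty$. There are two cases.

\emph{Case 1: $a_j^{1/j}\to0$ as $j\to+\infty$.} Then $\nu$ is finite (by symmetry, under Condition \ref{c1}), and $\int e^{\lambda u}\nu(du)<\infty$ for every $\lambda>0$. Up to an additive constant, $J$ is the Kullback--Leibler divergence to the prior predictive law. Under that law $e^{\lambda X_1}$ has finite expectation. The variational inequality for the divergence therefore gives $J(M,0,\dots,0)\ge\lambda M-C_{\lambda,n}$ for every $\lambda>0$. By \eqref{eq:grad}, the bias is unbounded along this ray.

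\emph{Case 2: for some $\lambda>0$, $a_k\ge e^{-\lambda k}$ for infinitely many $k>0$.} For each such $k$, let $M$ maximize $a_je^{-2\lambda|j-k|}$ over $j\in\mathbb Z$. Then $|M-k|\le k/2+C$, so $M\to\infty$ with $k$. Moreover,
\[
a_M\ge c\,e^{-2\lambda M},\qquad a_j\le a_Me^{2\lambda|j-M|}\quad\text{for all }j .
\]
Fix $t>0$ and take $\bth^\ast=(M+t,M-t,0,\dots,0)$. Fix also the errors $Z_1,\dots,Z_n$. In the rest of this paragraph, constants may depend on $n$, $t$ and the errors, but not on $M$. With $L_b$ as in the proof of Lemma \ref{l:id}, put
\[
w(b)=\int L_b\,d\nu,\qquad \tilde w(b)=\int(1+|u-M|)L_b(u)\,\nu(du).
\]
Then $w(\{1,2\})\ge ca_M$, while $\tilde w(\{1\})$ and $\tilde w(\{2\})$ are at most $Ca_M$. A block that meets both $\{1,2\}$ and its complement has $\tilde w(b)\le Ce^{-M^2/5}$. A block inside $\{3,\dots,n\}$ has a positive weight $w(b)$ that does not depend on $M$. Only partitions that separate $1$ from $2$ contribute to $\post{|\theta_1-\theta_2|}$, and so
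\[
|\hat\theta_1-\hat\theta_2|\le C\,\frac{a_M^2+e^{-M^2/5}}{a_M}\longrightarrow0 .
\]

The loss is at least $(\hat\theta_1-\hat\theta_2-2t)^2/2$. By Fatou's lemma, $R_n(2,\infty)\ge2t^2$, and $t$ is arbitrary. \qed

\subsection*{Proof for Theorem \ref{t:post}}
(a) Write $\EE_0$ for expectation at $\bth^\ast=0$. Theorem \ref{t:oracle} with $\tau^2=2\log n$ gives $\EE_0\|\hat\bth\|^2\le C\log n$. By Stein's lemma, the expected trace of the posterior covariance is $\EE_0\,\hat\bth\cdot X$, which is at most $(Cn\log n)^{1/2}$. This proves the upper bound.

For the lower bound, let $m_n$ be the marginal density at sample size $n$, and put $r_n(x)=m_n(x)/\prod_i\varphi(x_i)$. Let $N_j$ count the blocks of size $j$ located in $[1,2]$, where $j\le\sqrt{n/\log n}$. Fix a set $b$ of size $j$, and let $\ind_b$ be its indicator vector. By \eqref{eq:prior} and symmetry,
\begin{equation}\label{eq:Nj}
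\EE_0\post{N_j}=\frac1j\int_1^2g(u)\,\EE_{u\ind_b}\frac{r_{n-j}(X_{-b})}{r_n(X)}\,du
\ge\frac1j\int_1^2g(u)\,e^{\EE_0\log r_{n-j}-\EE_{u\ind_b}\log r_n}\,du .
\end{equation}
We bound the exponent from below in two steps.

First, integrating $m_n$ over $x_b$ gives $(c_n/c_{n-j})m_{n-j}$. By Jensen's inequality,
\[
\EE_0\log r_n-\EE_0\log r_{n-j}\le\log(c_n/c_{n-j})\le\alpha .
\]

Second, $r_n$ is symmetric, so $\EE_{u\ind_b}\log r_n$ is unchanged if $b$ is made uniformly random. Let $\chi^2$ be the chi-squared divergence of the resulting mixture from $p_0$, and let $b'$ be an independent copy of $b$. Comparing sampling without and with replacement \citep[Theorem 4]{Hoeffding},
\[
1+\chi^2=\EE e^{u^2|b\cap b'|}\le\exp(e^4j^2/n)\le1+C/\log n .
\]
Since $\nabla\log r_n=\hat\bth$, the Gaussian Poincar\'e inequality gives $\mathrm{Var}_0(\log r_n)\le C\log n$. Hence
\[
\EE_{u\ind_b}\log r_n-\EE_0\log r_n\le\{\chi^2\,\mathrm{Var}_0(\log r_n)\}^{1/2}\le C .
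\]

Thus \eqref{eq:Nj} is at least $c/j$. Summing $jN_j$ over $j\le\sqrt{n/\log n}$ proves (a).

(b) This is the usual argument for fractional posteriors \citep{WH,MW}. Put $\Lambda=(p_{\bth}/p_{\bth^\ast})^\kappa$ and $\kappa'=\kappa(1-\kappa)/2$, so that $\EE\Lambda=e^{-\kappa'\|\bth-\bth^\ast\|^2}$. Jensen's inequality, used twice, gives
\[
\kappa'\,\EE\int\|\bth-\bth^\ast\|^2\,dQ_\kappa\le\log c_n-\EE\log\int\Lambda\,d\Pi ,
\]
and $\log c_n\le C\log n$. Take the vector $\bk$ from \eqref{eq:D} and the set $A$ from the proof of Lemma \ref{l:red}. Restrict the last integral to the part of $A$ on which $\theta_i\in U_{k_i}$ for all $i$. As $\bk$ has at most $n^s$ rearrangements, this part has measure at least $n^{-s}\Pi(A)$. By Jensen's inequality, \eqref{eq:mass} and \eqref{eq:dist},
\[
-\EE\log\int\Lambda\,d\Pi\le s\log n+C\{s+\Psi(s,B)+\log n\}.\qquad\qed
\]

\begin{thebibliography}{99}\small
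\bibitem[Abramovich et al.(2006)]{ABDJ} Abramovich, F., Y. Benjamini, D. L. Donoho, and I. M. Johnstone (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34, 584--653.
\bibitem[Antoniak(1974)]{Antoniak} Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2, 1152--1174.
\bibitem[Ascolani(2026)]{Ascolani} Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
\bibitem[Blackwell and MacQueen(1973)]{BM} Blackwell, D. and J. B. MacQueen (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1, 353--355.
\bibitem[Castillo and Mismer(2018)]{CM} Castillo, I. and R. Mismer (2018). Empirical Bayes analysis of spike and slab posterior distributions. \emph{Electron. J. Stat.} 12, 3953--4001.
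\bibitem[Castillo and van der Vaart(2012)]{CV} Castillo, I. and A. van der Vaart (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. \emph{Ann. Statist.} 40, 2069--2101.
\bibitem[Dalalyan and Tsybakov(2008)]{DT} Dalalyan, A. and A. B. Tsybakov (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.} 72, 39--61.
\bibitem[Datta(1991)]{Datta} Datta, S. (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. \emph{Ann. Statist.} 19, 354--365.
\bibitem[Donoho and Johnstone(1994)]{DJ} Donoho, D. L. and I. M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99, 277--303.
\bibitem[Donoho et al.(1992)]{DJHS} Donoho, D. L., I. M. Johnstone, J. C. Hoch, and A. S. Stern (1992). Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. B} 54, 41--81.
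\bibitem[Escobar(1994)]{Escobar} Escobar, M. D. (1994). Estimating normal means with a Dirichlet process prior. \emph{J. Amer. Statist. Assoc.} 89, 268--277.
\bibitem[Ferguson(1973)]{Ferguson} Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.
\bibitem[Ghosh and Chakrabarti(2017)]{GC} Ghosh, P. and A. Chakrabarti (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Anal.} 12, 1133--1161.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Ignatiadis and Kankanala(2026)]{IK} Ignatiadis, N. and S. Kankanala (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.
\bibitem[Jiang and Zhang(2009)]{JZ} Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.
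\bibitem[Johnstone(2019)]{Johnstone} Johnstone, I. M. (2019). \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft.
\bibitem[Johnstone and Silverman(2004)]{JS} Johnstone, I. M. and B. W. Silverman (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.} 32, 1594--1649.
\bibitem[Kulis and Jordan(2012)]{KJ} Kulis, B. and M. I. Jordan (2012). Revisiting $k$-means: new algorithms via Bayesian nonparametrics. In \emph{Proc. ICML}.
\bibitem[Leung and Barron(2006)]{LB} Leung, G. and A. R. Barron (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.
\bibitem[Lindley(1957)]{Lindley} Lindley, D. V. (1957). A statistical paradox. \emph{Biometrika} 44, 187--192.
\bibitem[Lo(1984)]{Lo} Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. \emph{Ann. Statist.} 12, 351--357.
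\bibitem[Martin and Walker(2014)]{MW} Martin, R. and S. G. Walker (2014). Asymptotically minimax empirical Bayes estimation of a sparse normal mean vector. \emph{Electron. J. Stat.} 8, 2188--2206.
\bibitem[Ouyang and Liang(2017)]{OL} Ouyang, Y. and F. Liang (2017). A nonparametric Bayesian approach for sparse sequence estimation. arXiv:1702.04330.
\bibitem[Rousseau and Mengersen(2011)]{RM} Rousseau, J. and K. Mengersen (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73, 689--710.
\bibitem[Stein(1981)]{Stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem[Su and Cand\`es(2016)]{SC} Su, W. and E. Cand\`es (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 1038--1068.
\bibitem[Walker and Hjort(2001)]{WH} Walker, S. and N. L. Hjort (2001). On Bayesian consistency. \emph{J. R. Stat. Soc. B} 63, 811--821.
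\end{thebibliography}
\end{document}
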